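\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{problem}[theo]{Problem}
\newtheorem{definition}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sclr}[1]{\langle#1\rangle}
\newcommand{\prox}[1]{\mathrm{Prox}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\slope}{sl}

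\title{Universality of Douglas-Rachford splitting for polynomial optimal control problems without control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In finite dimension, small-step Douglas-Rachford splitting converges when it minimizes a polynomial over a compact convex semialgebraic set. We show that in optimal control its iterates can instead follow any bounded trajectory of any polynomial differential equation. The problems we construct have bilinear dynamics, a polynomial terminal cost and no running cost, and their control set $U$ is the product of a ball and an interval. Given $\delta\in(0,1)$, the problem can be chosen so that this behaviour occurs for all small constant stepsizes and all initial controls with values in $(1-\delta)U$. The same method gives a problem without strong cluster points, so that the strong convexity assumption of Caffier, Malisani and Pfeiffer cannot be weakened to convexity, and a box-constrained problem without weak convergence. It also answers their question on weak cluster points: in their abstract setting, a weak limit need not be stationary.
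\end{abstract}

\tableofcontents

\section{Introduction}

This work studies the long-run behaviour of the Douglas-Rachford splitting (DRS) method on nonconvex, continuous-time optimal control problems, a setting introduced by Caffier, Malisani and Pfeiffer \cite{CMP}. We ask which limit sets can occur when the data are polynomial but the cost is not strongly convex in the control. This is the usual situation for bang-bang and singular problems.

After fixing the notations, we describe the control problem in Subsection~\ref{subsec:problem}. Subsection~\ref{subsec:drs} recalls the method and what is known about its convergence. The results are presented in Subsection~\ref{subsec:contrib}.

\subsection{Notations}

The letter $H$ stands for a real Hilbert space with norm $\norm{\cdot}$, and $\bar B(R)$ for its closed centered ball of radius $R$. Euclidean norms are written $|\cdot|$. Weak continuity and weak lower semicontinuity are meant in the sequential sense. A \emph{continuum} is a nonempty compact connected set. For a bounded curve $\xi\colon[0,\infty)\to\R^n$, the set of its cluster points at infinity is $\omega(\xi)$.

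\paragraph*{Convexity} We write $\Gamma_0(H)$ for the proper convex lower semicontinuous functions on $H$. A closed convex set $\KK$ has indicator function $\iota_\KK$ and normal cone $N_\KK$.

\paragraph*{Differentiability} The class $C^{1,1}_{\rm loc}(H)$ consists of the differentiable functions whose gradient is Lipschitz on bounded sets. If $\phi=\phi_1+\phi_2$ with $\phi_1\in C^{1,1}_{\rm loc}(H)$ and $\phi_2\in\Gamma_0(H)$, we set $\hat\partial\phi=\nabla\phi_1+\partial\phi_2$, and call $u$ \emph{stationary} if $0\in\hat\partial\phi(u)$. The \emph{slope} of a differentiable function $F$ on $\KK$ is $\slope F(z):=\dist(0,\nabla F(z)+N_\KK(z))$. It satisfies
\begin{equation}\label{eq:slope}
\sclr{\nabla F(z),z-z'}\le \slope F(z)\,\norm{z-z'},\qquad z,z'\in\KK .
\end{equation}

\paragraph*{Proximal operator} For $\gamma>0$, $\prox{\gamma\varphi}(u)$ is the set of minimizers of $\varphi+\frac1{2\gamma}\norm{\cdot-u}^2$. It will always be a singleton below.

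\subsection{The optimal control problem}\label{subsec:problem}

We use the formulation of \cite{CMP}, on $\HH:=L^2(0,T;\R^m)$, with stages $0=\tau_0<\dots<\tau_J=T$. It contains stochastic control problems on finite scenario trees, for which the functions $\psi_j$ encode the control and non-anticipativity constraints.

\begin{problem}\label{pb:oc}
Minimize $\phi:=\phi_1+\phi_2$ over $\HH$, where
\[
\phi_1(u)=\int_0^T\big(\ell_0(u)+\ell_1(x[u])\big)\dd t+g(x[u](T)),
\qquad
\phi_2(u)=\sum_{j=0}^{J-1}\int_{\tau_j}^{\tau_{j+1}}\psi_j(u)\dd t,
\]
and $x[u]$ solves $\dot x=f_0(x)+f_1(x)u$, $x(0)=x_0$.
\end{problem}

Our control problems will belong to the following subclass, which corresponds to a single scenario.

\begin{definition}
Problem~\ref{pb:oc} is a \emph{bilinear Mayer problem} with control set $U$ if $T=J=1$, $\ell_0=\ell_1=0$, the maps $f_0$ and $f_1$ are affine, $g$ is a nonnegative polynomial, and $\psi_0=\iota_U$ for a compact convex set $U$ containing the origin.
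\end{definition}

\subsection{The Douglas-Rachford splitting method}\label{subsec:drs}

Given $u^{(0)}\in H$ and a stepsize $\gamma>0$, the DRS iteration \cite{LM} reads
\begin{equation}\label{eq:drs}
v^{(k)}=\prox{\gamma\phi_1}(u^{(k)}),\quad
w^{(k)}=\prox{\gamma\phi_2}(2v^{(k)}-u^{(k)}),\quad
u^{(k+1)}=u^{(k)}+w^{(k)}-v^{(k)}.
\end{equation}
On a scenario tree it is a decomposition method of progressive hedging type \cite{RW}. We keep $\gamma$ constant. The adaptive scheme of \cite{CMP} also has a constant stepsize after finitely many iterations.

\paragraph*{Convergence results} \L ojasiewicz \cite{Loj} proved that bounded gradient trajectories of an analytic function on $\R^n$ converge. His argument now covers descent methods for semialgebraic problems \cite{ABS}, including DRS with a smooth term $\phi_1$ and a small stepsize \cite{LP,TP}. No convexity or nondegeneracy of $\phi_1$ is needed. Simon \cite{Simon} extended the argument to elliptic functionals, and Scagliotti \cite{Sca} to gradient flows of unconstrained analytic control problems with a quadratic control cost.

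For Problem~\ref{pb:oc} with $\ell_0$ strongly convex, \cite[Thm.~4.9]{CMP} shows that the iterates started from a piecewise H\"older control have strong cluster points, and that these are stationary. In their abstract Hilbert space setting, the authors leave open whether weak cluster points are stationary \cite[Rem.~2.9]{CMP}.

\paragraph*{Counterexamples} Smooth non-analytic functions on $\R^2$ can have gradient trajectories that spiral towards a circle \cite{PdM,AMA}. See also \cite{Tao} for a variable-smoothing splitting method. In Hilbert space, the \L ojasiewicz inequality can fail for analytic functions \cite{HJ}. Convex feasibility and monotone inclusion problems can be built on which alternating projections or DRS converge only weakly \cite{Hundal,BC,BLW}.

The closest work that we know of is by Park and Pego \cite{PP}. They construct non-convergent solutions of a nonlocal gradient flow with a cubic nonlinearity. There the oscillation is encoded in specially chosen initial data, and it is unstable. In our problems it is encoded in the finitely many coefficients of the problem, it can be prescribed, and it occurs from the null control.

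\subsection{Contributions and main result}\label{subsec:contrib}

Fix $\delta\in(0,1)$. In items 1 to 3, the problem depends on $\delta$, and the conclusions hold for every sufficiently small stepsize and every initial control with values in $(1-\delta)U$.

\begin{enumerate}
\item Our main result is Theorem~\ref{thm:main}. For every bounded trajectory $\xi$ of a polynomial vector field, there is a bilinear Mayer problem, with $U$ the product of a ball and an interval, on which the DRS iterates follow $\xi$. Their cost tends to the global minimum and they are relatively compact, but their cluster set is homeomorphic to $\omega(\xi)$. It can thus be a circle, a torus, or any limit set of the Lorenz system.
\item The cluster set of any linear output of the terminal state is a continuum (Proposition~\ref{prop:positive}), and there is no other restriction. For one fixed choice of dynamics, cost and control set, every continuum in the unit ball of $\R^n$ occurs for some initial state (Corollary~\ref{cor:continua}).
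\item There is a bilinear Mayer problem whose iterates have no strong cluster point (Theorem~\ref{thm:nocluster}). It satisfies \cite[Assumption~3]{CMP}, except that $\ell_0=0$ is convex rather than strongly convex. There is also one with a box constraint whose iterates do not converge weakly (Theorem~\ref{thm:box}).
\item The question in \cite[Rem.~2.9]{CMP} has a negative answer. Under the abstract assumptions of that remark, a DRS sequence can converge weakly to a point that is not stationary (Theorem~\ref{thm:weak}). This cannot happen for Problem~\ref{pb:oc} under Assumption~\ref{ass:oc} below, with a small stepsize (Proposition~\ref{prop:positive}).
\end{enumerate}

These problems are constructed for the purpose and their terminal costs have high degree. We make no claim about typical problems. For box constraints we prove non-convergence only, not universality.

The proofs use a curved valley of infinite length, as in \cite{PdM,AMA}. In finite dimension a bounded valley of this kind cannot be polynomial. We obtain one as the solution set of a differential equation in logarithmic time, and we show that the iterates follow it to the end.

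\subsection{Organization of the paper}

Section~\ref{sec:background} collects the estimates on DRS that we need. Section~\ref{sec:valley} shows that the iterates follow a valley whose steepness degenerates at most polynomially. Section~\ref{sec:oc} builds such a valley from a vector field and proves the main result. Section~\ref{sec:examples} contains the other examples. Proofs of auxiliary lemmas are in the Appendix.

\section{DRS in a nonconvex setting}\label{sec:background}

The results of this section are variants of those in \cite{TP} and of the localization argument in \cite[Lemma~3.2]{CMP}. We include proofs because the dependence of the constants matters later.

\begin{assump}\label{ass:abstract}
The function $\phi_1\in C^{1,1}_{\rm loc}(H)$ is nonnegative, and $\phi_2\in\Gamma_0(H)$ has a bounded domain.
\end{assump}

Put $\DD_r:=\dom\phi_2+\bar B(r)$. Let $\bar\phi>0$ be an upper bound of $\phi_1$ on $\DD_2$, let $L>0$ be a Lipschitz constant of $\nabla\phi_1$ on $\DD_2$, and set
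\begin{equation}\label{eq:gamma0}
\gamma_0:=\min\Big\{1,\frac1{8L},\frac1{4\bar\phi}\Big\}.
\end{equation}

\begin{lemm}\label{lem:wellposed}
Let Assumption~\ref{ass:abstract} hold, and let $\gamma\le\gamma_0$ and $u^{(0)}\in\DD_1$. Then \eqref{eq:drs} defines a unique sequence, and for every $k$,
\[
u^{(k)}\in\DD_1,\qquad \norm{v^{(k)}-u^{(k)}}\le1,\qquad u^{(k)}=v^{(k)}+\gamma\nabla\phi_1(v^{(k)}).
\]
\end{lemm}

We denote the residual by $d_k:=\norm{v^{(k)}-w^{(k)}}$, and the value of the Douglas-Rachford envelope by
\begin{equation}\label{eq:envelope}
E_k:=\min_{w\in H}\Big\{\phi_2(w)+\phi_1(v^{(k)})+\sclr{\nabla\phi_1(v^{(k)}),w-v^{(k)}}+\frac1{2\gamma}\norm{w-v^{(k)}}^2\Big\}.
\end{equation}
The minimum is attained at $w^{(k)}$.

\begin{lemm}\label{lem:descent}
In the setting of Lemma~\ref{lem:wellposed}, we have for every $k$
\begin{align}
E_{k+1}&\le E_k-\frac{d_k^2}{5\gamma},
&\phi(w^{(k)})\le E_k&\le\phi(w^{(k)})+\frac{d_k^2}{\gamma},\label{eq:descent}\\
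\dist\big(0,\hat\partial\phi(w^{(k)})\big)&\le\frac{2d_k}\gamma,
&\norm{w^{(k+1)}-w^{(k)}}&\le2d_k.\label{eq:residual}
\end{align}
In particular $d_k\to0$. If $\phi_2$ is an indicator function and $u^{(0)}\in\dom\phi_2$, then
\begin{equation}\label{eq:init}
E_0\le3\bar\phi,\qquad \norm{w^{(0)}-u^{(0)}}\le2 .
\end{equation}
\end{lemm}

\begin{proof}[Proof of Lemmas~\ref{lem:wellposed} and \ref{lem:descent}]
See Appendix~\ref{app:drs}.
\end{proof}

\section{DRS along a degenerating valley}\label{sec:valley}

In this section, $\KK$ is a nonempty bounded closed convex subset of a Hilbert space $H'$. For a function $P(\rho,z)$ on $\R\times H'$, the notation $\slope P(\rho,z)$ refers to the slope of $P(\rho,\cdot)$ on $\KK$.

\subsection{Valley functions}

\begin{definition}
A function $P\in C^{1,1}_{\rm loc}(\R\times H')$ is a \emph{valley function}, with constants $\theta\in(0,1)$, $\kappa\ge0$ and $C_0>0$, if
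\begin{equation}\label{eq:valley}
P(\rho,z)\ge0\quad\text{and}\quad
\rho^\kappa P(\rho,z)^\theta\le C_0\slope P(\rho,z),\qquad \rho\in(0,1],\ z\in\KK .
\end{equation}
\end{definition}

For each $\rho>0$, this is a \L ojasiewicz inequality in $z$. Its constant may blow up as $\rho\to0$, so that the zeros of $P(\rho,\cdot)$ need not converge.

\begin{rema}\label{rem:square}
Since $N_\KK(z)$ is a cone, $\slope(P^2)=2P\slope P$ wherever $P\ge0$. Hence the square of a valley function is a valley function, with $\theta$ replaced by $(1+\theta)/2$ and the same $\kappa$. It is moreover nonnegative on the whole space.
\end{rema}

We now let $\rho$ be driven by an extra scalar control $b$, and we tilt the valley towards $\rho=0$. Given a function $Q$, an even integer $M$ and $\varepsilon\in(0,1]$, define on $H=H'\times L^2(0,1)$
\begin{equation}\label{eq:tilted}
\phi_1(z,b)=Q(\rho(b),z)+\rho(b)^M,\qquad
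\phi_2=\iota_{\KK\times\mathcal B},\qquad
\rho(b)=\frac12+\varepsilon\int_0^1b\dd t,
\end{equation}
where $\mathcal B=\{b:\ |b|\le\frac1{2\varepsilon}\text{ a.e.}\}$. Then $\rho(\mathcal B)=[0,1]$, and $\rho$ vanishes on $\mathcal B$ only at the constant $\underline b:=-\frac1{2\varepsilon}$.

\subsection{Behaviour of the iterates}

We have to exclude that the iterates leave the valley and reach $\rho=0$ by a shortcut. The idea is that, away from the bottom of the valley, $E_k^{1/M}$ decreases faster than $\rho$ can.

\begin{prop}\label{prop:sliding}
Let $Q$ be a valley function that is nonnegative on $\R\times H'$. Let $\delta\in(0,1)$, and let $M$ be even with $M\ge\max\{4,\frac{\kappa+1}{1-\theta}\}$. There exist $\varepsilon\in(0,1]$, $\gamma_0>0$ and $K>0$ with the following property. Apply DRS to \eqref{eq:tilted} with $\gamma\le\gamma_0$, from any $u^{(0)}=(z,b)\in\KK\times\mathcal B$ such that $\rho(b)\ge\delta/2$. Write $w^{(k)}=(z^{(k)},b^{(k)})$ and $\rho_k=\rho(b^{(k)})$. Then:
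\begin{enumerate}
\item $\rho_k>0$ and $\phi(w^{(k)})\le(K\rho_k)^M$ for every $k$;
\item $\rho_k\to0$ and $\rho_{k+1}/\rho_k\to1$;
\item $b^{(k)}-\underline b$, $v^{(k)}-w^{(k)}$ and $u^{(k)}-w^{(k)}$ converge strongly to zero.
\end{enumerate}
The numbers $\varepsilon,\gamma_0,K$ depend only on $\delta,M,\theta,\kappa,C_0$ and on bounds for $Q$ and for the Lipschitz constant of $\nabla Q$ on $[-2,3]\times(\KK+\bar B(2))$.
\end{prop}

The condition $\rho(b)\ge\delta/2$ holds for every $b\in(1-\delta)\mathcal B$.

\begin{proof}
\textit{Step 1: choice of the constants.}
The affine map $(z,b)\mapsto(\rho(b),z)$ is $1$-Lipschitz and sends $\DD_2$ into $[-2,3]\times(\KK+\bar B(2))$. So $\bar\phi$, $L$ and the threshold $\gamma_0$ in \eqref{eq:gamma0} can be chosen independently of $\varepsilon$. Set
\[
\mu_k=E_k^{1/M},\qquad \bar\mu=(3\bar\phi)^{1/M},\qquad K=\max\{4,4\bar\mu/\delta\},\qquad Q_k=Q(\rho_k,z^{(k)}).
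\]
By \eqref{eq:descent} and \eqref{eq:init}, the sequence $\mu_k$ is nonincreasing and $\rho_k\le\mu_k\le\bar\mu$. The constraint set is a product, so \eqref{eq:residual} gives
\begin{equation}\label{eq:basic}
\slope Q(\rho_k,z^{(k)})\le 2d_k/\gamma,\qquad |\rho_{k+1}-\rho_k|\le2\varepsilon d_k .
\end{equation}
We require $\varepsilon\le\delta/8$ and $10\varepsilon K^{M/2}\le1$. A third condition on $\varepsilon$ appears below.

\medskip\noindent\textit{Step 2: the iterates stay in the valley.}
We prove by induction that
\begin{equation}\label{eq:trap}
\rho_k>0\quad\text{and}\quad\mu_k\le K\rho_k .
\end{equation}
This holds for $k=0$, since $\rho_0\ge\delta/2-2\varepsilon\ge\delta/4$ by \eqref{eq:init}. Assume it holds at $k$. As $E_{k+1}\ge0$ and $\gamma\le1$, we have $d_k^2\le5E_k\le5(K\rho_k)^M$. Using $\rho_k\le1$ and $M\ge4$, we get
\begin{equation}\label{eq:increment}
|\rho_{k+1}-\rho_k|\le5\varepsilon K^{M/2}\rho_k^2\le\rho_k^2/2 .
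\end{equation}
In particular $\rho_{k+1}\ge\rho_k/2>0$. If $\mu_k\le K\rho_k/2$, it follows that $\mu_{k+1}\le\mu_k\le K\rho_{k+1}$.

Suppose instead that $\mu_k>K\rho_k/2$. Then $\mu_k>2\rho_k$, so $\rho_k^M\le E_k/2$, and \eqref{eq:descent} yields $Q_k+d_k^2/\gamma\ge E_k/2$. If $Q_k\ge E_k/4$, then \eqref{eq:valley}, \eqref{eq:basic} and \eqref{eq:trap} give
\[
\frac{d_k}\gamma\ge\frac1{2C_0}\Big(\frac{\mu_k}K\Big)^\kappa\Big(\frac{\mu_k^M}4\Big)^\theta .
\]
Otherwise $d_k^2/\gamma\ge E_k/4$, and $d_k/\gamma\ge\frac12\mu_k^{M/2}$ because $\gamma\le1$. Both exponents $\kappa+\theta M$ and $M/2$ are at most $M-1$, and $\mu_k\le\bar\mu$. In either case we therefore have $d_k/\gamma\ge c\mu_k^{M-1}$, where $c>0$ does not depend on $k$, $\gamma$, $\varepsilon$ or $u^{(0)}$. By concavity of $E\mapsto E^{1/M}$,
\[
\mu_k-\mu_{k+1}\ge\frac{E_k-E_{k+1}}{M\mu_k^{M-1}}\ge\frac{d_k^2}{5M\gamma\mu_k^{M-1}}\ge\frac{c\,d_k}{5M}.
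\]
Our third condition is $\varepsilon\le c/(10MK)$. With \eqref{eq:basic}, it implies $\mu_k-\mu_{k+1}\ge K|\rho_k-\rho_{k+1}|$. Hence $\mu_{k+1}\le K\rho_k-K|\rho_k-\rho_{k+1}|\le K\rho_{k+1}$. This proves \eqref{eq:trap} and the first claim.

\medskip\noindent\textit{Step 3: the iterates do not stop.}
We use an elementary fact. If $F\ge0$ has an $L'$-Lipschitz gradient on the unit ball around a point, then at that point
\begin{equation}\label{eq:glaeser}
\min\big\{\norm{\nabla F}^2/L',\ \norm{\nabla F}\big\}\le2F .
\end{equation}
To see this, take a step of length $\min\{1,\norm{\nabla F}/L'\}$ along $-\nabla F$.

Assume that $\lim\mu_k>0$. Then $\inf\rho_k>0$ by \eqref{eq:trap}. Since $d_k\to0$, relations \eqref{eq:valley} and \eqref{eq:basic} give $Q_k\to0$, and so $\partial_\rho Q(\rho_k,z^{(k)})\to0$ by \eqref{eq:glaeser}. Apply \eqref{eq:slope} to $\phi_1$ at $w^{(k)}$, with the comparison point $(z^{(k)},\underline b)$. We obtain
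\[
\rho_k\,\partial_\rho Q(\rho_k,z^{(k)})+M\rho_k^M\le\frac{2d_k}{\gamma\varepsilon}\longrightarrow0,
\]
which contradicts $\inf\rho_k>0$. Thus $\mu_k\to0$ and $\rho_k\to0$. The second claim now follows from \eqref{eq:increment}.

Finally, $0\le b^{(k)}-\underline b\le1/\varepsilon$, and this function has integral $\rho_k/\varepsilon\to0$. Since $\phi_1(w^{(k)})\to0$, inequality \eqref{eq:glaeser} gives $\nabla\phi_1(w^{(k)})\to0$. Together with $d_k\to0$, this implies $u^{(k)}-v^{(k)}=\gamma\nabla\phi_1(v^{(k)})\to0$.
\end{proof}

\begin{rema}\label{rem:pg}
The projected gradient method obeys the same estimates. Let $v^{(k)}$ be its iterates, put $u^{(k)}=v^{(k)}$ and $w^{(k)}=v^{(k+1)}$, and define $E_k$ by \eqref{eq:envelope}. Then $E_{k+1}\le\phi(w^{(k)})\le E_k-7d_k^2/(16\gamma)$, and \eqref{eq:descent}--\eqref{eq:init} hold for small $\gamma$. So Proposition~\ref{prop:sliding}, and with it Theorems~\ref{thm:main}, \ref{thm:nocluster} and \ref{thm:box}, are also valid for that method.
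\end{rema}

\section{Applying DRS to the optimal control problem}\label{sec:oc}

We first record what remains true for Problem~\ref{pb:oc} without strong convexity. We then construct a valley function from a polynomial vector field and deduce the main result.

\subsection{Assumptions and basic properties}

\begin{assump}\label{ass:oc}
The data of Problem~\ref{pb:oc} satisfy the following.
\begin{itemize}
\item The maps $\ell_1,g,f_0,f_1$ have locally Lipschitz derivatives, and $f_0,f_1$ grow at most linearly.
\item The costs $\ell_0,\ell_1,g$ are nonnegative, and $\ell_0$ is convex with a Lipschitz gradient.
\item Each $\psi_j\in\Gamma_0(\R^m)$ has a bounded domain.
\end{itemize}
\end{assump}

Bilinear Mayer problems satisfy Assumption~\ref{ass:oc}. In turn, Assumption~\ref{ass:oc} implies Assumption~\ref{ass:abstract}. This follows from the proof of \cite[Lemma~4.2]{CMP}, which uses strong convexity only to bound $\phi_1$ from below.

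\begin{prop}\label{prop:positive}
Let Assumption~\ref{ass:oc} hold, and let $\gamma\le\gamma_0$ and $u^{(0)}\in\DD_1$. Then $(w^{(k)})$ has weak cluster points, and all of them are stationary. The cluster set of $(x[w^{(k)}](T))$ is a continuum.
\end{prop}

\begin{proof}
Write $\phi=G+\Lambda$, where $\Lambda(u)=\int_0^T\ell_0(u)\dd t+\phi_2(u)$ belongs to $\Gamma_0(\HH)$. We have $\nabla G(u)=f_1(x[u])^\top p[u]$, with $p[u]$ the costate. Along a weakly convergent sequence of controls, the states and costates are bounded and equicontinuous \cite[Lemma~4.1]{CMP}. Their equations are affine in $u$, so they converge uniformly to the state and costate of the limit. Hence $\nabla G$ maps weakly convergent sequences to strongly convergent ones.

The sequence $(w^{(k)})$ is bounded. By \eqref{eq:residual}, there are $\chi_k\to0$ such that $\chi_k-\nabla G(w^{(k)})\in\partial\Lambda(w^{(k)})$. If a subsequence converges weakly to $\bar w$, the left-hand side converges strongly to $-\nabla G(\bar w)$. Passing to the limit in the subgradient inequality gives $-\nabla G(\bar w)\in\partial\Lambda(\bar w)$.

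Lastly, the terminal states form a bounded sequence in a Euclidean space, and their increments tend to zero by \eqref{eq:residual}. The cluster set of such a sequence is a continuum.
\end{proof}

The next lemma is the standard lifting by monomials. It puts all our functionals in bilinear Mayer form.

\begin{lemm}\label{lem:lift}
Let $X$ solve a linear system $\dot X=AX+Bu+c$ on $[0,1]$. Consider finitely many integrals $I_i=\int_0^1\big(F_i(X)+\sclr{G_i(X),u}\big)\dd t$, with $F_i$ and $G_i$ polynomial. There is a system $\dot x=f_0(x)+f_1(x)u$, with $f_0,f_1$ affine and independent of $X(0)$, whose terminal state has $X(1)$ and all the $I_i$ among its coordinates.
\end{lemm}

\begin{proof}
Let $q\ge1$ bound the degrees of the $F_i$ and $G_i$. Take as states all monomials in $X$ of degree at most $q$, together with the running integrals that define the $I_i$. The derivative of each state is a linear combination of these monomials and of their products with the components of $u$.
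\end{proof}

\subsection{The valley of a polynomial vector field}\label{subsec:field}

Let $V$ be a polynomial vector field on $\R^n$, and let $\xi$ solve $\xi'=V(\xi)$ with $|\xi(s)|\le1/2$ for all $s\ge0$. In this subsection, the constants $C$ and $\kappa$ depend only on $V$ and may increase from line to line.

\paragraph*{A feedback of unit length} For $\zeta=(\eta,h)\in\R^n\times\R$, set
\[
\hat V(\zeta)=\big(hV(\eta),-\sclr{\eta,V(\eta)}\big),\qquad l(\zeta)=\frac{4|\zeta|^2-1}{4|\zeta|^2+1},
\]
and define $\nu=(\nu',\nu'')\colon\R^{n+1}\to\R^{n+1}\times\R$ by
\[
\nu'=\frac{4\zeta}{1+4|\zeta|^2}+l\,\frac{2\hat V}{1+|\hat V|^2},
\qquad
\nu''=l\,\frac{1-|\hat V|^2}{1+|\hat V|^2}.
\]
Since $\sclr{\zeta,\hat V(\zeta)}=0$, we have $|\nu|^2=16|\zeta|^2/(1+4|\zeta|^2)^2+l^2=1$ everywhere. On the sphere $\Sigma=\{|\zeta|^2=3/4\}$ we have $l=1/2$ and
\begin{equation}\label{eq:nu}
\nu'(\zeta)=\zeta+\frac{\hat V(\zeta)}{1+|\hat V(\zeta)|^2}.
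\end{equation}
Let $(\Phi_\sigma)_{\sigma\in\R}$ be the flow of the tangent field $\hat V/(1+|\hat V|^2)$ on $\Sigma$. Put $h(s)=(3/4-|\xi(s)|^2)^{1/2}\ge1/\sqrt2$ and $\zeta_0=(\xi(0),h(0))$. The curve $(\xi,h)$ lies on $\Sigma$ and has velocity $\hat V/h$. Therefore
\begin{equation}\label{eq:timechange}
\Phi_\sigma(\zeta_0)=(\xi,h)(s(\sigma)),\qquad \sigma\ge0,
\end{equation}
where $s(0)=0$ and $\mathrm ds/\mathrm d\sigma=h/(1+|\hat V|^2)\in[1/C,1]$.

\paragraph*{The functional} Let $q(\zeta)=(1+4|\zeta|^2)(1+|\hat V(\zeta)|^2)$. Both $q$ and $q\nu$ are polynomial. If $D$ bounds their degrees, then
\[
S(\tau,Z)=\tau^Dq(Z/\tau),\qquad W(\tau,Z)=\tau^D(q\nu)(Z/\tau)
\]
are polynomials in $(\tau,Z)$. For $\tau>0$ they satisfy $|W|=S\ge\tau^D$.

Take $H'=L^2(0,1;\R^{n+2})$ and $\KK=\{a:\ |a|\le1\text{ a.e.}\}$. Writing $a=(a',a'')$ with $a'(t)\in\R^{n+1}$, we define
\begin{equation}\label{eq:P}
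P(\rho,a)=\int_0^1\big(S(t+\rho,Z)-\sclr{W(t+\rho,Z),a}\big)\dd t,
\qquad Z(t)=\rho\zeta_0+\int_0^ta' .
\end{equation}
This is a continuous polynomial on $\R\times H'$. For $\rho>0$ and $|a|\le1$, the integrand is nonnegative and vanishes exactly when $a=\nu(Z/(t+\rho))$. In this respect it is a control-affine analogue of Ma\~n\'e's Lagrangian $\frac12|\dot x-V(x)|^2$ \cite{Mane}. For $\rho>0$, set
\[
Z_\rho(t)=(t+\rho)\,\Phi_{\log(1+t/\rho)}(\zeta_0),\qquad
a_\rho(t)=\nu\big(\Phi_{\log(1+t/\rho)}(\zeta_0)\big).
\]
By \eqref{eq:nu}, $\dot Z_\rho=a_\rho'$, and $Z_\rho(0)=\rho\zeta_0$. Hence $P(\rho,a_\rho)=0$. As $\rho$ decreases, $a_\rho$ records a longer and longer piece of $\xi$.

The total time is $\log(1+1/\rho)$, so Gr\"onwall's lemma loses only a power of $\rho$, even when the flow is chaotic. This is the content of the next lemma.

\begin{lemm}\label{lem:field}
For all $\rho\in(0,1]$ and $a\in\KK$,
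\[
\norm{a-a_\rho}\le C\rho^{-\kappa}P(\rho,a)^{1/2},
\qquad
P(\rho,a)^{1/2}\le C\rho^{-\kappa}\slope P(\rho,a).
\]
In particular, $P$ is a valley function.
\end{lemm}

\begin{proof}
We evaluate $S$ and $W$ at $(t+\rho,Z(t))$, and $\nu$ at $Z(t)/(t+\rho)$. Since $|Z(t)|\le\rho+t$, the latter point lies in the unit ball, on which $\nu$ and $q\nu$ are Lipschitz. In particular,
\begin{equation}\label{eq:DW}
|\mathrm D_ZW|\le C(t+\rho)^{D-1}\le\frac{CS}{t+\rho}.
\end{equation}
Put $r=\nu-a$. As $|\nu|=1\ge|a|$, the integrand of $P$ satisfies
\begin{equation}\label{eq:density}
S-\sclr{W,a}=\sclr{W,r}\ge\tfrac12S|r|^2 .
\end{equation}

\noindent\textit{Part 1: distance to the valley.}
By \eqref{eq:density}, $\norm r^2\le2\rho^{-D}P$. Moreover,
\[
|\dot Z-\dot Z_\rho|\le|a-a_\rho|\le|r|+\frac C{t+\rho}\,|Z-Z_\rho| .
\]
Gr\"onwall's lemma gives $\norm{Z-Z_\rho}_\infty\le(1+1/\rho)^C\norm r$. Inserting this in the last display proves the first inequality.

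\medskip\noindent\textit{Part 2: lower bound on the slope.}
From $S=|W|$ we get $\nabla_ZS=(\mathrm D_ZW)^\top\nu$. Consequently,
\[
\nabla_aP(\rho,a)=-W+(p,0),\qquad p(t)=\int_t^1(\mathrm D_ZW)^\top r\dd t' .
\]
Choose $\chi\in\nabla_aP+N_\KK(a)$ with $\norm\chi=\slope P$, and put $e=\chi-(p,0)$. For almost every $t$, the vector $W+e$ is normal to the unit ball at $a(t)$. Testing it against the point $\nu$ of that ball gives $\sclr{W+e,r}\le0$. With \eqref{eq:density}, we deduce
\begin{equation}\label{eq:pointwise}
S|r|\le2|e|,\qquad \sclr{W,r}\le|e|\,|r|\le2|e|^2/S .
\end{equation}
By \eqref{eq:DW} and the first of these inequalities,
\[
|p(t)|\le C\int_t^1\frac{|\chi(t')|+|p(t')|}{t'+\rho}\dd t' .
\]
Gr\"onwall's lemma, applied backwards in time, yields $\norm p_\infty\le C\rho^{-1}(1+1/\rho)^C\norm\chi$. Thus $\norm e\le C\rho^{-\kappa}\slope P$. Integrating the second inequality in \eqref{eq:pointwise} gives $P\le2\rho^{-D}\norm e^2$, which concludes the proof.
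\end{proof}

\subsection{Universality of the DRS method}

\begin{theo}\label{thm:main}
Let $V$ be a polynomial vector field on $\R^n$, let $R>0$ and let $\delta\in(0,1)$. There exist data $f_0,f_1,g,U$ of a bilinear Mayer problem, with $U$ the product of the unit ball of $\R^{n+2}$ and a symmetric interval, and a number $\gamma_0>0$, with the following property. Consider the output
\[
y(u):=2R\int_0^1(u_1,\dots,u_n)\dd t,
\]
which is a linear function of the terminal state. For every solution $\xi\colon[0,\infty)\to\R^n$ of $\xi'=V(\xi)$ with $\sup|\xi|\le R$, there is an initial state $x_0$ such that, for every $\gamma\le\gamma_0$ and every $u^{(0)}\in\HH$ with values in $(1-\delta)U$, the DRS iterates satisfy:
\begin{enumerate}
\item $\phi(w^{(k)})\to\min\phi=0$, and $u^{(k)}-w^{(k)}$, $v^{(k)}-w^{(k)}$ converge strongly to zero;
\item there are times $s_k\to\infty$, with $s_{k+1}-s_k\to0$, such that $y(w^{(k)})-\xi(s_k)\to0$;
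\item $(w^{(k)})$ is relatively compact in $\HH$, and $y$ maps its set of strong cluster points homeomorphically onto $\omega(\xi)$.
\end{enumerate}
In particular, if $\xi$ has no limit, the iterates do not converge, even weakly.
\end{theo}

\begin{proof}
Replacing $\xi$ by $\xi/(2R)$ and rescaling $V$ accordingly, we may assume $R=1/2$. Let $P$ be given by \eqref{eq:P}, and let $\kappa$ be as in Lemma~\ref{lem:field}. By Remark~\ref{rem:square}, $Q=P^2$ is a valley function with exponents $\theta=3/4$ and $\kappa$. Fix an even $M\ge4(\kappa+1)$ and apply Proposition~\ref{prop:sliding}. All the bounds on which $\varepsilon$ and $\gamma_0$ depend are uniform in $\zeta_0\in\Sigma$, so these numbers do not depend on $\xi$.

Let us check that \eqref{eq:tilted} is a bilinear Mayer problem with control $u=(a,b)$. The vector
\[
X(t)=\Big(t,\ \int_0^ta',\ \zeta_0,\ \frac12+\varepsilon\int_0^tb\Big)
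\]
solves a linear system, and $\rho(b)$ is a coordinate of $X(1)$. Expanding \eqref{eq:P} in powers of $\rho$ gives $P=\sum_i\rho^iI_i$, with $I_i$ as in Lemma~\ref{lem:lift}. That lemma provides the dynamics, and we take $g=(\sum_i\rho^iI_i)^2+\rho^M$. The trajectory $\xi$ enters only through the component $\zeta_0$ of the initial state.

Write $w^{(k)}=(a^{(k)},b^{(k)})$. Proposition~\ref{prop:sliding} gives the limits in the first claim. The infimum $0$ is attained at any strong cluster point, whose existence is shown below. We also have $P(\rho_k,a^{(k)})^2\le(K\rho_k)^M$, so that by Lemma~\ref{lem:field},
\begin{equation}\label{eq:track}
\norm{a^{(k)}-a_{\rho_k}}\le CK^{M/4}\rho_k^{M/4-\kappa}\longrightarrow0 .
\end{equation}
Put $\sigma_k=\log(1+1/\rho_k)$ and $\zeta_k=\Phi_{\sigma_k}(\zeta_0)$ for $k\ge1$. Since $\rho_k\to0$ and $\rho_{k+1}/\rho_k\to1$, we have $\sigma_k\to\infty$ and $\sigma_{k+1}-\sigma_k\to0$. Furthermore,
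\[
\int_0^1a'_{\rho_k}\dd t=Z_{\rho_k}(1)-Z_{\rho_k}(0)=\zeta_k+\rho_k(\zeta_k-\zeta_0).
\]
Together with \eqref{eq:timechange} and \eqref{eq:track}, this proves the second claim with $s_k=s(\sigma_k)$. As $\xi$ is Lipschitz, the cluster set of $(y(w^{(k)}))$ is exactly $\omega(\xi)$.

Every subsequence has a further subsequence along which $\zeta_k$ converges to some $\bar\zeta\in\Sigma$. Along it, for each $t\in(0,1]$,
\[
a_{\rho_k}(t)=\nu\Big(\Phi_{\log\frac{t+\rho_k}{1+\rho_k}}(\zeta_k)\Big)\longrightarrow\bar a(t):=\nu\big(\Phi_{\log t}(\bar\zeta)\big).
\]
By dominated convergence and \eqref{eq:track}, $w^{(k)}$ converges strongly to $(\bar a,\underline b)$ along this subsequence. So the sequence is relatively compact, every cluster point has this form, and $y$ maps the cluster set onto $\omega(\xi)$. The vector $y(\bar a,\underline b)$ consists of the first $n$ coordinates of $\bar\zeta$. These determine $\bar\zeta$, whose last coordinate is positive, and hence they determine $\bar a$. Thus $y$ is a continuous bijection from the compact cluster set onto $\omega(\xi)$, and therefore a homeomorphism.
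\end{proof}

For instance, a nonzero orbit of $V(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ gives iterates that turn forever around a circle of global minimizers. To obtain arbitrary continua, we use the following consequence of classical facts in hyperbolic dynamics.

\begin{lemm}\label{lem:horseshoe}
For each $n\ge1$ there are a polynomial vector field $V$ on $\R^{n+5}$ and $R>0$ with the following property. Every continuum in the closed unit ball of $\R^n$ is the cluster set at infinity of the first $n$ coordinates of some trajectory $\xi$ of $V$ with $\sup_{s\ge0}|\xi(s)|\le R$.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:horseshoe}.
\end{proof}

Applying Theorem~\ref{thm:main} to this field gives a converse to the last assertion of Proposition~\ref{prop:positive}.

\begin{coro}\label{cor:continua}
Let $n\ge1$ and $\delta\in(0,1)$. There exist data $f_0,f_1,g,U$ of a bilinear Mayer problem, a linear map $\pi$ into $\R^n$ and $\gamma_0>0$ with the following property. For every continuum $\mathcal C$ in the closed unit ball of $\R^n$, there is an initial state such that the cluster set of $(\pi x[w^{(k)}](1))$ equals $\mathcal C$, for all $\gamma\le\gamma_0$ and all $u^{(0)}$ with values in $(1-\delta)U$.
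\end{coro}

\begin{rema}
Restrict the problem of Theorem~\ref{thm:main} to step functions on a uniform mesh, and start from the null control. The restricted problem is semialgebraic and finite-dimensional, so the convergence theory of \cite{LP,TP} applies to it. Let $\Pi$ be the orthogonal projection onto the step functions. The discrete proximal step solves $v+\gamma\Pi\nabla\phi_1(v)=u$, and the projection onto $U$ preserves step functions. Since $\gamma L\le1/8$, an induction shows that each discrete iterate tends to the corresponding iterate of \eqref{eq:drs} as the mesh size tends to zero. If $\xi$ has no limit, the length $\sum_k|y(w^{(k+1)})-y(w^{(k)})|$ of the discrete sequence therefore tends to infinity. In particular, the iterates have no mesh-independent rate of convergence.
\end{rema}

\section{Further examples}\label{sec:examples}

\subsection{Loss of strong compactness}

\begin{theo}\label{thm:nocluster}
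For every $\delta\in(0,1)$ there are a bilinear Mayer problem, with $U$ the product of a disk and an interval, and $\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$ and every $u^{(0)}$ with values in $(1-\delta)U$, the sequences $(u^{(k)})$, $(v^{(k)})$, $(w^{(k)})$ converge weakly to a common limit and have no strong cluster point.
\end{theo}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $\KK$ be the set of controls $a$ with $|a|\le1$ a.e. Define
\[
P(\rho,a)=\int_0^1|\rho\dot X-\mathrm iX|^2\dd t,\qquad
\ddot X=a,\quad X(0)=-\rho^2,\quad\dot X(0)=-\mathrm i\rho .
\]
The control $a_\rho(t)=e^{\mathrm it/\rho}$ gives $X_\rho=-\rho^2e^{\mathrm it/\rho}$ and $P(\rho,a_\rho)=0$.

Let $\rho\in(0,1]$ and $a\in\KK$. Put $Y=X-X_\rho$ and $r=\rho\dot Y-\mathrm iY$, so that $P=\norm r^2$. Then $Y(t)=\rho^{-1}\int_0^te^{\mathrm i(t-t')/\rho}r(t')\dd t'$. This gives $\norm Y_\infty\le\rho^{-1}P^{1/2}$ and $\norm{\dot Y}\le2\rho^{-2}P^{1/2}$. The function $\dot Y$ is $2$-Lipschitz and vanishes at $0$, so $\norm{\dot Y}_\infty^3\le6\norm{\dot Y}^2$. Using $|a|\le|a_\rho|=1$ and integrating by parts, we find
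\[
\norm{a-a_\rho}^2\le2\sclr{a_\rho,a_\rho-a}=-2\sclr{a_\rho,\ddot Y}\le2(1+1/\rho)\norm{\dot Y}_\infty .
\]
Therefore $\norm{a-a_\rho}\le C\rho^{-2}P^{1/6}$. As $P(\rho,\cdot)$ is convex, \eqref{eq:slope} gives $P\le\norm{a-a_\rho}\slope P$. It follows that $\rho^2P^{5/6}\le C\slope P$.

Thus $Q=P^2$ is a valley function with $\theta=11/12$ and $\kappa=2$, and Proposition~\ref{prop:sliding} applies with $M=36$. As before, expanding $P$ in powers of $\rho$ and using Lemma~\ref{lem:lift} shows that \eqref{eq:tilted} is a bilinear Mayer problem. We obtain
\begin{equation}\label{eq:osc}
\norm{a^{(k)}-a_{\rho_k}}\le CK^3\rho_k\longrightarrow0 .
\end{equation}
Hence $a^{(k)}$ converges weakly to $0$, while $\norm{a^{(k)}}\to1$. By the third claim of Proposition~\ref{prop:sliding}, all three sequences converge weakly to $(0,\underline b)$, and no subsequence converges strongly.
\end{proof}

\subsection{A weak limit that is not stationary}

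We now leave Problem~\ref{pb:oc}, as Proposition~\ref{prop:positive} requires. The functions in the next statement satisfy \cite[Assumption~1]{CMP}, under which the question of \cite[Rem.~2.9]{CMP} is asked.

\begin{theo}\label{thm:weak}
There exist functions $\tilde\phi_1,\phi_2$ on $L^2(0,1;\R^3)$ with the following properties. The function $\tilde\phi_1$ is bounded below, weakly lower semicontinuous, and has a globally Lipschitz gradient. The function $\phi_2$ is the indicator of a nonempty bounded closed convex set. For every sufficiently small $\gamma$, there is a DRS sequence for $\tilde\phi_1+\phi_2$ such that $u^{(k)}$, $v^{(k)}$ and $w^{(k)}$ converge weakly to a common point that is not stationary.
\end{theo}

\begin{proof}
Take $\phi_1,\phi_2$ from the proof of Theorem~\ref{thm:nocluster}, with $\delta=1/2$. We have $\phi_1(u)=\Psi(\mathcal Tu)$, where $\mathcal T(a,b)=(\int_0^\cdot a,\int_0^1b)$ is a compact linear map into $L^2(0,1;\mathbb C)\times\R$, and $\Psi$ is a nonnegative continuous polynomial. Choose a smooth compactly supported $\beta\colon\R\to[0,1]$ equal to $1$ near $\{\norm{\mathcal Tu}^2:u\in\DD_2\}$, and set
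\[
\tilde\phi_1(a,b)=\beta\big(\norm{\mathcal T(a,b)}^2\big)\,\phi_1(a,b)-\Big(\frac32-\norm{a-1}^2\Big)_+^2 .
\]
The first term is nonnegative and weakly continuous. The second, with its sign, is a continuous nondecreasing function of $\norm{a-1}^2$, and is at least $-9/4$. Both have globally Lipschitz gradients. Let $\tilde L$ be a Lipschitz constant of $\nabla\tilde\phi_1$.

Let $\gamma\le\gamma_0$ with $\gamma<1/(2\tilde L)$, and run DRS on $\phi_1+\phi_2$ from the null control. By \eqref{eq:osc}, the first component $a$ of $v^{(k)}$ satisfies $\norm{a-1}^2\to2$. So $\nabla\tilde\phi_1(v^{(k)})=\nabla\phi_1(v^{(k)})$ for large $k$, and then $u^{(k)}=v^{(k)}+\gamma\nabla\tilde\phi_1(v^{(k)})$. Since $\gamma\tilde L<1$, this means $v^{(k)}=\prox{\gamma\tilde\phi_1}(u^{(k)})$. A tail of the sequence is thus a DRS sequence for $\tilde\phi_1+\phi_2$.

Its weak limit is $(0,\underline b)$. There $\phi_1$ vanishes, and so does its gradient. Hence $\nabla\tilde\phi_1(0,\underline b)=(-2,0)$. The derivative towards the feasible point $(1,\underline b)$ equals $-2$, so the limit is not stationary.
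\end{proof}

\subsection{Box constraints}

The curvature of $U$ was used in \eqref{eq:density}, but it is not the cause of non-convergence. For a box, we use instead the chattering control of Fuller \cite{Fuller}. Given $\lambda\in(0,1)$, let $\alpha=(-1)^j$ on $(\lambda^{j+1},\lambda^j]$ for $j\ge0$, and let
\[
p(s)=\frac16\int_0^s(s-s')^3\alpha(s')\dd s',\qquad s\in[0,1].
\]
Then $p''''=\alpha$ a.e., $p(\lambda s)=-\lambda^4p(s)$, and $|p''(s)|\le s^2/2$.

\begin{lemm}\label{lem:fuller}
There are $\lambda\in(0,1/4)$ and $C>0$ such that $p\alpha=-|p|$, and the set $\{|p|\le\eta\}$ has measure at most $C\eta^{1/4}$ for all $\eta>0$.
\end{lemm}

\begin{proof}
See Appendix~\ref{app:fuller}.
\end{proof}

\begin{theo}\label{thm:box}
For every $\delta\in(0,1)$ there are a bilinear Mayer problem, with $U$ a box in $\R^4$, and $\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$ and every $u^{(0)}$ with values in $(1-\delta)U$, none of the sequences $(u^{(k)})$, $(v^{(k)})$, $(w^{(k)})$ converges weakly.
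\end{theo}

\begin{proof}
Let $\KK$ be the set of controls $z=(a,e,c)$ with values in $[-1,1]\times[0,1]\times[-3,3]$. The control $a$ will chatter, $e$ will select a time window of length $\rho$, and $c$ will amplify the signal in that window.

\medskip\noindent\textit{Step 1: the controls $a$ and $e$.}
Let $\ddot X=a$, $X(0)=p''(1)$ and $\dot X(0)=-p'''(1)$. The control $a_*(t)=\alpha(1-t)$ gives $X_*(t)=p''(1-t)$. Define
\[
P_1(a)=\tfrac12\norm X^2-\tfrac12\norm{X_*}^2,\qquad
P_2(\rho,e)=\int_0^1(1-t-\rho)\,e\dd t+\tfrac12\rho^2,
\]
and let $e_\rho$ be equal to $1$ on $(1-\rho,1)$ and to $0$ elsewhere. The function $P_1$ is convex, with $\nabla P_1(a_*)(t)=p(1-t)$. For $\rho\in(0,1]$ and $z\in\KK$, Lemma~\ref{lem:fuller} and a direct computation give
\[
P_1\ge\int_0^1|p(1-t)|\,|a-a_*|\dd t,\qquad
P_2=\int_0^1|1-t-\rho|\,|e-e_\rho|\dd t .
\]
Splitting according to whether the weight exceeds $\eta$, we get $\norm{a-a_*}^2\le C\eta^{1/4}+2P_1/\eta$ for all $\eta>0$, and likewise for $e$. Hence $\norm{a-a_*}\le CP_1^{1/10}$ and $\norm{e-e_\rho}\le CP_2^{1/10}$. Convexity and \eqref{eq:slope} then give $P_i^{9/10}\le C\slope P_i$.

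Set $P=P_1^2+P_2^2$ and $\Gamma=-\int_0^1e\dot X\dd t$. At $(a_*,e_\rho)$ we have $\Gamma=p''(\rho)$. Since $P_1$ and $P_2$ depend on different controls, we obtain
\begin{equation}\label{eq:boxP}
P^{19/20}\le C\slope P,\qquad |\Gamma-p''(\rho)|\le CP^{1/20}.
\end{equation}

\noindent\textit{Step 2: the valley function.}
Put $y=\int_0^1c\dd t$ and $\Delta=\rho^2y-\Gamma$. For a constant $\beta>0$ fixed below, let
\[
Q=P+\beta\rho^{38}\Delta^2 .
\]
On $(0,1]\times\KK$, the gradient of the last term with respect to $(a,e)$ has norm at most $C\beta\rho^{38}|\Delta|\le C_1\beta\rho^{38}$.

If $|\Gamma|>2\rho^2$, then $|\Gamma-p''(\rho)|\ge\rho^2$, and \eqref{eq:boxP} gives $\slope P\ge c_1\rho^{38}$ for some $c_1>0$. Fix $\beta=c_1/(2C_1)$. Then $\slope Q\ge c_1\rho^{38}/2$, and $Q$ is bounded.

If $|\Gamma|\le2\rho^2$, apply \eqref{eq:slope} to $Q$, replacing $c$ by the constant $-3\operatorname{sign}\Delta$. As $\Delta y\ge-2|\Delta|$, we get
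\[
2\beta\rho^{40}|\Delta|\le2\beta\rho^{40}\Delta\,(y+3\operatorname{sign}\Delta)\le6\slope Q .
\]
It follows that $\slope P\le\slope Q+C\beta\rho^{38}|\Delta|\le C\rho^{-2}\slope Q$. Moreover $Q^{19/20}\le P^{19/20}+C|\Delta|$, because $\Delta$ is bounded.

In both cases, $\rho^{40}Q^{19/20}\le C\slope Q$.

\medskip\noindent\textit{Step 3: conclusion.}
Apply Proposition~\ref{prop:sliding} with $M=820$. By Lemma~\ref{lem:lift}, \eqref{eq:tilted} is a bilinear Mayer problem. Let $y_k$ be the value of $y$ at $w^{(k)}$. The bound $Q\le(K\rho_k)^M$ and \eqref{eq:boxP} imply
\[
y_k-p''(\rho_k)/\rho_k^2\longrightarrow0 .
\]
The function $p''(\rho)/\rho^2$ is continuous, is not identically zero, and changes sign under $\rho\mapsto\lambda\rho$. It is thus a nonconstant periodic function of $\log\rho$. Since $\log\rho_k\to-\infty$ with increments tending to zero, $(y_k)$ does not converge. As $y$ is a continuous linear form, $(w^{(k)})$ does not converge weakly. The same holds for $(u^{(k)})$ and $(v^{(k)})$, by the third claim of Proposition~\ref{prop:sliding}.
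\end{proof}

\section{Appendix}

\subsection{Proof of Lemmas~\ref{lem:wellposed} and \ref{lem:descent}}\label{app:drs}

Let $u\in\DD_1$ and $F=\phi_1+\frac1{2\gamma}\norm{\cdot-u}^2$. If $\norm{v-u}\ge1$, then $F(v)\ge2\bar\phi>F(u)$. On $u+\bar B(1)\subset\DD_2$, the function $F$ is continuous and strongly convex, because $\gamma L<1$. So $F$ has a unique global minimizer $v$. It satisfies $\norm{v-u}<1$ and $u=v+\gamma\nabla\phi_1(v)$. The next iterate $w+(u-v)$ belongs to $\DD_1$. Lemma~\ref{lem:wellposed} follows by induction.

For Lemma~\ref{lem:descent}, we drop the index $k$ and mark the next iterate with a plus sign. Put $\Delta=v^+-v$ and $G=\nabla\phi_1(v^+)-\nabla\phi_1(v)$. Then $w-v=u^+-u=\Delta+\gamma G$. Hence $w-v^+=\gamma G$, and $\frac78\norm\Delta\le d\le\frac98\norm\Delta$. Using $w$ as a competitor in the definition of $E^+$, we obtain
\begin{align*}
E^+-E&\le\phi_1(v^+)-\phi_1(v)-\sclr{\nabla\phi_1(v),\Delta}+\gamma\norm G^2-\sclr{\Delta,G}-\frac{\norm\Delta^2}{2\gamma}\\
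&\le\Big(\frac1{16}+\frac1{64}+\frac18-\frac12\Big)\frac{\norm\Delta^2}\gamma\le-\frac{19}{81}\,\frac{d^2}\gamma .
\end{align*}
Taylor's formula gives $|E-\phi(w)-d^2/(2\gamma)|\le Ld^2/2$. This proves \eqref{eq:descent}. The function $\phi_2$ has an affine minorant and a bounded domain, so $E_k$ is bounded below and $d_k\to0$.

Next, $w=\prox{\gamma\phi_2}(v-\gamma\nabla\phi_1(v))$. Thus $(v-w)/\gamma+\nabla\phi_1(w)-\nabla\phi_1(v)\in\hat\partial\phi(w)$. By nonexpansiveness of the proximal operator, $\norm{w^+-w}\le\norm{\Delta-\gamma G}\le\frac97d$. This proves \eqref{eq:residual}.

Finally, let $\phi_2$ be an indicator function and $u\in\dom\phi_2$. Then $w$ is the projection of $2v-u$ onto $\dom\phi_2$, so $\norm{w-u}\le2\norm{v-u}\le2$. Using $u$ as a competitor in \eqref{eq:envelope} gives
\[
E\le\phi_1(v)+\frac3{2\gamma}\norm{u-v}^2\le3F(v)\le3\phi_1(u)\le3\bar\phi .
\]

\subsection{Proof of Lemma~\ref{lem:horseshoe}}\label{app:horseshoe}

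We rely on two classical results.
\begin{itemize}
\item Smale's horseshoe is a compact invariant set of a planar diffeomorphism, on which the map is conjugate to the full shift on two symbols. It persists under $C^1$-small perturbations \cite[Sec.~2.5 and Thm.~18.2.1]{KH}.
\item For the full shift $\mathcal S$, every nonempty closed connected set of invariant probability measures is the weak-$*$ cluster set of the empirical measures $\frac1N\sum_{j<N}\delta_{\mathcal S^jz}$ of some point $z$ \cite{Sig}.
\end{itemize}

The orientation-preserving horseshoe map of a disk is isotopic to the inclusion. It is therefore the period map of a smooth $2\pi$-periodic vector field on the plane. Approximate this field in $C^1$, on a large disk, by a polynomial in the space variables, $\cos s$ and $\sin s$. Adding $\cos s$ and $\sin s$ as variables, we obtain a polynomial field $V_0$ on $\R^4$. Its time-$2\pi$ map has a compact invariant set $\Lambda$, contained in the section $s=0$, on which it is conjugate to the full shift. The trajectories starting in $\Lambda$ are uniformly bounded.

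Choose $n+1$ distinct periodic orbits in $\Lambda$, with invariant probability measures $m_0,\dots,m_n$. The corresponding closed orbits of $V_0$ are disjoint compact sets. By the Weierstrass theorem, there is a polynomial map $F\colon\R^4\to\R^n$ whose time averages over them are the vertices of a simplex containing the closed unit ball.

Let $\mathcal C$ be a continuum in that ball. Using barycentric coordinates as weights, map it to a continuum of convex combinations of the $m_i$. Choose $z\in\Lambda$ whose empirical measures have this cluster set, and let $z(s)$ be its trajectory under $V_0$. Integrate against these measures the continuous function on $\Lambda$ given by the average of $F$ over the next time interval of length $2\pi$. We find that
\[
y(s)=\frac1{1+s}\int_0^sF(z(s'))\dd s'
\]
has cluster set $\mathcal C$ along $s\in2\pi\mathbb N$. Since $y'(s)\to0$, the same holds as $s\to\infty$. With $\eta(s)=1/(1+s)$, the curve $\xi=(y,z,\eta)$ solves the polynomial system
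\[
y'=\eta\,(F(z)-y),\qquad z'=V_0(z),\qquad \eta'=-\eta^2,
\]
and it is bounded independently of $\mathcal C$.

\subsection{Proof of Lemma~\ref{lem:fuller}}\label{app:fuller}

Put $t_j=(1-\lambda^j)/(1+\lambda^j)$. Summing geometric series gives
\[
24\,p(1)=4t_1-6t_2+4t_3-t_4,\qquad 6\,p'(1)=3t_1-3t_2+t_3 .
\]
The first expression tends to $1$ as $\lambda\to0$. At $\lambda=1/4$ it equals $\frac{12}5-\frac{90}{17}+\frac{252}{65}-\frac{255}{257}<0$. Choose $\lambda\in(0,1/4)$ with $p(1)=0$. Then $t_2-t_1\le2\lambda(1-\lambda)/(1+\lambda)\le3/10$ and $t_3\ge63/65$, so $p'(1)>0$.

By self-similarity, $p$ vanishes at every $\lambda^j$, and these zeros are simple. Suppose that $p$ had another zero in $(\lambda,1)$. It would then have at least nine zeros in $[\lambda^4,1]$, and by Rolle's theorem $p'''$ would have at least six. This is impossible, since $p'''$ is strictly monotone on each of the four intervals $[\lambda^{j+1},\lambda^j]$, $0\le j\le3$. Hence $p<0$ on $(\lambda,1)$, and $p\alpha=-|p|$ on $(0,1]$ by self-similarity.

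As the zeros are simple, $\{|p|\le\eta\}\cap[\lambda,1]$ has measure at most $C\eta$. By scaling, $\{|p|\le\eta\}\cap[\lambda^{j+1},\lambda^j]$ has measure at most $\min\{\lambda^j,C\eta\lambda^{-3j}\}$. The sum over $j$ is at most a constant times $\eta^{1/4}$.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BC} M. N. B\`ui and P. L. Combettes. The Douglas--Rachford algorithm converges only weakly. \emph{SIAM J. Control Optim.}, 58:1118--1120, 2020.

\bibitem{BLW} M. N. B\`ui, H. Luo, and X. Wang. The Douglas--Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147, 2026.

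\bibitem{CMP} F. Caffier, P. Malisani, and L. Pfeiffer. Douglas-Rachford splitting method for nonconvex stochastic optimal control. arXiv:2610.31502, 2026.

\bibitem{Fuller} A. T. Fuller. Relay control systems optimized for various performance criteria. In \emph{Proceedings of the First IFAC Congress}, Moscow, 1960.

\bibitem{HJ} A. Haraux and M. A. Jendoubi. The \L ojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework. \emph{J. Funct. Anal.}, 260:2826--2842, 2011.

\bibitem{Hundal} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{KH} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{LP} G. Li and T. K. Pong. Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. \emph{Math. Program.}, 159:371--401, 2016.

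\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{Loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.

\bibitem{Mane} R. Ma\~n\'e. On the minimizing measures of Lagrangian dynamical systems. \emph{Nonlinearity}, 5:623--638, 1992.

\bibitem{PdM} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.

\bibitem{PP} S. Park and R. L. Pego. Convergence and nonconvergence in a nonlocal gradient flow. \emph{J. London Math. Soc.}, 111, 2025.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.}, 16:119--147, 1991.

\bibitem{Sca} A. Scagliotti. A gradient flow equation for optimal control problems with end-point cost. arXiv:2107.00556, 2021.

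\bibitem{Sig} K. Sigmund. On dynamical systems with the specification property. \emph{Trans. Amer. Math. Soc.}, 190:285--299, 1974.

\bibitem{Simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118:525--571, 1983.

\bibitem{Tao} M. Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.

\bibitem{TP} A. Themelis and P. Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.}, 30:149--181, 2020.

\end{thebibliography}

\end{document}
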